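# Ghost Eigenvalues in Signed Latent Variable Graphical Models: A Sharp Threshold and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian precision matrix $S_0-L_0$, with $S_0$ sparse and $L_0$ of low rank, positive eigenvalues of $L_0$ indicate latent factors and negative ones indicate linear conditioning. We ask whether the convex estimator that penalizes $\|BLB\|_*$ can report mechanisms that are absent, even from an exact covariance, and how many. The answer is governed by the condition number $\kappa$ of $BS_0B$. Given $S_0$, the estimator reports none if $\kappa\le3+2\sqrt2$. For every larger $\kappa$, one latent factor can produce a spurious negative eigenvalue, and no fixed convex penalty has a better threshold. For a truth of rank $r$, the worst-case reported rank at small regularization is $(1+o(1))\,r\log^2\kappa/(2\pi^2)$ as $\kappa\to\infty$. The upper bounds are nonasymptotic and tolerate noise. They extend to an unknown graph under irrepresentability of $S_0$ alone. Below the threshold, this gives exact recovery of the signed graph, rank, and inertia without near-isotropy and without invariance of the low-rank range under $B$.

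## I. Introduction

Marginalizing hidden variables subtracts a positive semidefinite (PSD) matrix from a Gaussian precision matrix, and conditioning on linear measurements adds one. Peng and Shen [1] combine both effects in the model $\Sigma_0^{-1}=S_0-L_0$, where $L_0$ has low rank and may be indefinite. They estimate the two components by a convex program and give conditions under which its raw solution has the inertia of $L_0$. A negative eigenvalue of the estimate is then read as evidence of conditioning.

This reading can fail without any noise. Take
$$S_0=\begin{pmatrix}10&4\\4&3\end{pmatrix},\qquad L_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},$$
and give the estimator both $S_0$ and the exact covariance. For every small weight $\gamma$ on the nuclear norm, the estimate has a negative eigenvalue $-7\gamma+O(\gamma^2)$ (Lemma 4). We call such an eigenvalue a *ghost*. When do ghosts occur, and how many can one true direction create?

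### A. What Is Known

*Latent-variable models.* Chandrasekaran, Parrilo, and Willsky [2] proved graph and rank recovery for $L_0\succeq0$ under conditions on the Fisher information. The signed theory of [1] verifies analogous conditions when $\Sigma_0$ is within one percent of a scalar matrix, $\operatorname{range}(L_0)$ is invariant under $B$, and $d\sqrt{\mu r/p}$ is small. Here $d$ is the degree and $\mu$ the incoherence parameter.

*Rank consistency.* Bach [4] gave asymptotic necessary and sufficient conditions, up to a boundary case, for rank consistency of nuclear-norm least squares; see also [5]. He computed them for Kronecker Hessians and proposed an adaptive repair. The local criterion behind our Theorem 3(a) is the symmetric analogue of his. When such conditions fail, the rank is locally bounded by the number of saturated singular values of a dual certificate [6]. For the Lasso, the size of the selected model is at most the true size times a restricted condition number of the Hessian, up to a constant [7]. The analogous bound here would be of order $r\kappa^2$.

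*Optimal penalties.* Optimality of the nuclear norm under restricted-isometry criteria is studied in [8], and sharp isometry thresholds appear in [9], [10]. The isometry constant $1/\sqrt2$ also corresponds to the ratio $3+2\sqrt2$. Those results concern recovery from incomplete measurements, whereas we study the exact rank under a strictly convex loss.

### B. What Is Missing

*(G1) The range of validity.* The recovery theorems do not locate the point at which inertia recovery breaks down, or say whether another convex penalty would do better.

*(G2) The output beyond that point.* We know of no sharp bound on the number of spurious eigenvalues, and of no constraint on their signs.

### C. Approach

We first fix the sparse component and compress the optimality equation to the range of the estimate. The Kantorovich inequality then gives the threshold. The same equation can be rewritten as a Sylvester equation with a right side of rank $r$. We bound its dimension by a spectrally localized version of the rational-function method of Beckermann and Townsend [11]. The matching examples use the classical inverse of a Cauchy matrix [12] and clustered nodes from rational approximation [13], [14]. Finally, we treat the unknown graph by the witness argument of [3], leaving the low-rank component unrestricted.

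### D. Contributions

1. *Threshold* (Section III). Ghosts are excluded exactly when $\kappa\le3+2\sqrt2$. For every $\kappa$, the estimated signature obeys a two-sided bound (Theorems 1 and 3).
2. *Number of ghosts* (Section III). The worst-case rank is asymptotic to $r\log^2\kappa/(2\pi^2)$, including the constant (Corollary 1).
3. *All convex penalties* (Section IV). No fixed convex penalty is rank consistent beyond the threshold, however it is tuned (Theorem 4).
4. *Unknown graph* (Section V). The bounds and the examples carry over to the joint program. Exact recovery needs only $d\mu r/p$ small, the scaling known for matrix decomposition [15].

### E. Scope

Ghosts are of order $\gamma$, so thresholding or a refit removes them (Corollary 2). Our negative results concern the raw optimizer, which is the object certified in [1]. The constant $1/(2\pi^2)$ is asymptotic and does not predict counts at moderate $\kappa$. Theorem 4 takes $S_0$ as known and the penalty as chosen independently of it. We do not claim an optimal sample size in Section V.

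### F. Organization

Section II fixes the setting, and Sections III–V state the results. The appendices contain the proofs.

## II. Model, Estimand, and Estimator

### A. Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. The norms $\|\cdot\|_\infty$, $\|\cdot\|_{\infty\to\infty}$, and $\|\cdot\|_{2\to\infty}$ are the largest absolute entry, absolute row sum, and Euclidean row norm. For symmetric $X$, the inertia is $\operatorname{In}(X)=(n_+(X),n_-(X))$, and $\operatorname{sgn}X$ and $|X|$ are defined spectrally. Put
$$\kappa_*\triangleq3+2\sqrt2\approx5.83 .$$

### B. The Model and the Joint Program

Let $S_0\succ0$ and $\Sigma_0=(S_0-L_0)^{-1}\succ0$ be $p\times p$, with $\operatorname{In}(L_0)=(\pi_+,\pi_-)$ and $r=\pi_++\pi_-$. Put $K_0\triangleq\Sigma_0-S_0^{-1}$. The input is any $\hat\Sigma\succeq0$, and $W\triangleq\hat\Sigma-\Sigma_0$. This covers the measure-transformed covariance of [1], for which $S_0$ includes a diagonal shift and $W$ includes the contamination bias.

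For $B\succ0$ and $\lambda,\gamma>0$, the estimator of [1] solves
$$\min_{S-L\succ0}\ \operatorname{tr}[(S-L)\hat\Sigma]-\log\det(S-L)+\lambda\|S\|_{1,\mathrm{off}}+\gamma\|BLB\|_* \tag{1}$$
over symmetric matrices, where $\|S\|_{1,\mathrm{off}}=\sum_{i\ne j}|S_{ij}|$.

### C. The Profile Estimator

For fixed $S\succ0$, let $L(S)$ minimize (1) over $L$. The objective is strictly convex and locally uniformly coercive in $S-L$. Hence $L(S)$ exists, is unique, and is continuous in $S$. Define
$$\kappa(S)\triangleq\operatorname{cond}(BSB),\qquad \delta(S)\triangleq\gamma^{-1}\|B^{-1}(\hat\Sigma-S^{-1}-K_0)B^{-1}\|_2 .$$
The ratio $\delta(S)$ measures the noise and the error in $S$ together. Let $\nu$ be the smallest modulus of a nonzero eigenvalue of $B^{-1}K_0B^{-1}$, with $\nu=\infty$ if $r=0$.

**Definition 1 (Ghosts).** An estimate of inertia $(\hat\pi_+,\hat\pi_-)$ has $(\hat\pi_+-\pi_+)_+$ positive ghosts and $(\hat\pi_--\pi_-)_+$ negative ghosts.

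## III. The Threshold and the Number of Ghosts

### A. Upper Bounds

In this subsection $S\succ0$ is arbitrary, $\kappa=\kappa(S)$, $\delta=\delta(S)$, and $(\hat\pi_+,\hat\pi_-)=\operatorname{In}(L(S))$.

**Theorem 1 (Signature and threshold).** *Suppose $\delta<1$.*

*(a) For every $\kappa$, $\ -\pi_-\le\hat\pi_+-\hat\pi_-\le\pi_+$.*

*(b) If $\nu>2\gamma$, then $\hat\pi_\pm\ge\pi_\pm$.*

*(c) If $\delta\le 8\kappa/(1+\kappa)^2-1$, then $\hat\pi_\pm\le\pi_\pm$.*

The bound in (c) is nonnegative exactly when $\kappa\le\kappa_*$, and it does not involve the eigenvalues of $L_0$. By (a), the estimated signature is a lower bound on $\pi_+$ even when the estimated rank is too large.

**Theorem 2 (Number of ghosts).** *Let $\ell=\log\kappa$ and suppose $\delta'\triangleq\delta+4\gamma\|BSB\|_2\le1/2$. Then, for an absolute constant $C$,*
$$\operatorname{rank}L(S)\le r\left[\frac{\ell^2}{2\pi(\pi-\arcsin\delta')}+C(2+\ell)^{3/2}\log(2+\ell)\right]. \tag{2}$$

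*Proof outline.* We attach to the estimate a positive definite matrix of order $\operatorname{rank}L(S)$ whose log-eigenvalues lie essentially in $[-\ell,\ell]$. A Sylvester equation limits their density at $x$ to about $r(\ell-|x|)/(2\pi^2)$ when $\delta'$ is small. The leading term is the area of this triangle.

### B. Matching Examples

**Theorem 3 (Sharpness).** *Let $W=0$.*

*(a) For every $S_0$ and $B$ with $\kappa(S_0)>\kappa_*$, there is a vector $u$ with the following property. If $L_0=\theta uu^\top$, $\theta\ne0$, and $S_0-L_0\succ0$, then $\operatorname{In}(L(S_0))=(1,1)$ for all sufficiently small $\gamma$.*

*(b) For every integer $m\ge1$ and every $(\pi_+,\pi_-)$ with $r\ge1$, there is a model with $B=I$ and $\kappa(S_0)\le Cm^5e^{2\pi\sqrt m}$ such that $\operatorname{In}(L(S_0))=(mr,mr)$ for all sufficiently small $\gamma$. Here $C$ is absolute.*

One latent factor can thus be reported as $m$ latent factors and $m$ measurements.

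**Corollary 1 (Worst-case rank).** *Let $R(\kappa,r)$ be the supremum of $\limsup_{\gamma\downarrow0}\operatorname{rank}L(S_0)$ over all dimensions and all models of rank $r\ge1$ with $W=0$ and $\kappa(S_0)\le\kappa$. Then $R(\kappa,r)=r$ for $\kappa\le\kappa_*$, $R(\kappa,r)\ge2r$ for $\kappa>\kappa_*$, and, uniformly in $r$,*
$$R(\kappa,r)=(1+o(1))\,\frac{r\log^2\kappa}{2\pi^2}\qquad(\kappa\to\infty).$$

**Remark 1 (The cost of allowing both signs).** Under the constraint $L\succeq0$, the profile estimator has rank at most $\pi_+$ for every $\kappa$, provided $\delta<1$ (Appendix A). The signed penalty agrees with the trace penalty on the PSD cone, as noted in [1]. Nevertheless, dropping the constraint can destroy rank consistency for a PSD truth.

**Remark 2 (The whole path can fail).** Take a model from Theorem 3(a) with $\theta>0$ and a ghost for all $\gamma<\gamma_0$. Append an independent coordinate with $S_0=B=1$ and variance $1+k$, where $0<k<\gamma_0$. The true inertia is now $(2,0)$. For $\gamma<k$ the estimate has a negative eigenvalue. For $\gamma\ge k$ its new block vanishes, and Theorem 1(a), applied to the old block, rules out $(2,0)$.

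## IV. Limits of Convex Penalties

Let $\varphi$ be a finite convex function on symmetric $p\times p$ matrices. It need not be a norm, even, or orthogonally invariant. Consider
$$\min_{L\prec S_0}\ \operatorname{tr}[(S_0-L)\hat\Sigma]-\log\det(S_0-L)+\gamma\varphi(L), \tag{3}$$
where $\hat\Sigma$ is the sample covariance of $N$ independent draws from $\mathcal N(0,\Sigma_0)$.

**Theorem 4 (Optimality of the threshold).** *For every $p\ge2$, $\kappa>\kappa_*$, and $\varphi$, there are $\varepsilon>0$ and a model with $\operatorname{cond}(S_0)\le\kappa$ and $\operatorname{rank}L_0=1$ such that*
$$\limsup_{N\to\infty}\Pr\Big(\text{for some }\gamma\ge0,\ (3)\text{ has a rank-one solution }\hat L\text{ with }\|\hat L-L_0\|_2\le\varepsilon\Big)\le\frac12 .$$

The theorem allows $\gamma$ to depend on both the data and the truth. In contrast, if $\operatorname{cond}(S_0)<\kappa_*$, the nuclear norm with $\gamma=N^{-1/4}$ is consistent and recovers the inertia with probability tending to one, by Theorem 1 and Lemma 2.

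## V. Exact Recovery with an Unknown Graph

### A. Conditions

Let $\mathcal R$ be the space of symmetric matrices supported on the diagonal and the edges of $S_0$, and let $d$ be the maximal degree. Put $\mathcal I(X)=S_0^{-1}XS_0^{-1}$. Let $\vartheta$ be the largest row norm of an orthonormal basis of $\operatorname{range}(L_0)$, so that $\vartheta^2=\mu r/p$. Fix $M\ge2$.

**Assumption 1 (Irrepresentability of the sparse part).** For every $\Delta\in\mathcal R$,
$$\|\Delta\|_\infty\le M\|P_{\mathcal R}\mathcal I(\Delta)\|_\infty,\qquad \|P_{\mathcal R^\perp}\mathcal I(\Delta)\|_\infty\le(1-M^{-1})\|P_{\mathcal R}\mathcal I(\Delta)\|_\infty .$$

**Assumption 2 (Row sums).** The circle $\mathcal C\subset\mathbb C$ with diameter $[1/M,M]$ encloses the spectrum of $BS_0B$. The matrices $B^{\pm1}$, $S_0^{\pm1}$, and $(z-BS_0B)^{-1}$, $z\in\mathcal C$, have $\infty\to\infty$ norm at most $M$.

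Assumption 1 is the graphical-lasso condition of [3]. Assumption 2 always holds for some $M$. For $B=I$, this $M$ is dimension-free if $S_0$ has bounded row sums and is diagonally dominant with a fixed margin. Neither assumption involves $L_0$.

### B. Main Guarantee

**Theorem 5 (Reduction to the profile estimator).** *Under Assumptions 1–2 there are $c,C>0$, depending only on $M$, such that the following holds. Suppose that*

- *(C1) $\gamma\le c$, $\ (d+1)\lambda\le c\gamma$, and $\gamma\vartheta^2\le c\lambda$;*
- *(C2) $\|W\|_\infty\le c\lambda$ and $\|W\|_2^2\le c\lambda\gamma$;*
- *(C3) every nonzero off-diagonal entry of $S_0$ exceeds $2M\lambda$ in modulus.*

*Then (1) has a unique solution $(\hat S,\hat L)$. The matrix $\hat S$ is positive definite and has the signed graph of $S_0$. Moreover, $\hat L=L(\hat S)$, $\|\hat S-S_0\|_\infty\le2M\lambda$, and*
$$\delta(\hat S)\le C\,\frac{\|W\|_2+(d+1)\lambda}{\gamma},\qquad \kappa(\hat S)\le\big(1+C(d+1)\lambda\big)\kappa(S_0). \tag{4}$$

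**Corollary 2 (Inertia in the joint program).** *In the setting of Theorem 5, after adjusting $c$ and $C$:*

*(i) The estimate $\hat L$ satisfies Theorem 1(a), and it satisfies (2) with $\kappa=\kappa(\hat S)$.*

*(ii) If $\kappa(S_0)<\kappa_*$, $\nu>2\gamma$, and $c$ is also small in terms of $\kappa_*-\kappa(S_0)$, then $\operatorname{In}(\hat L)=\operatorname{In}(L_0)$.*

*(iii) For any $\kappa(S_0)$, if $\nu\ge C\gamma$, then refitting $L$ with $S=\hat S$ fixed and $B$ replaced by $\hat S^{-1/2}$ gives the inertia of $L_0$.*

**Remark 3 (Comparison with [1]).** Part (ii) needs no invariance of $\operatorname{range}(L_0)$ under $B$, a case for which [1] leaves primitive conditions open. It replaces near-isotropy of $\Sigma_0$ by $\kappa(S_0)<\kappa_*$. The window (C1) is nonempty once $(d+1)\mu r/p\le c^2$. For Gaussian samples with $\|\Sigma_0\|_2\le M$, standard covariance bounds give (C2) with high probability when $N\gtrsim\lambda^{-2}\log p+p/(\lambda\gamma)$. The negative eigenvalues of $L_0$ may be arbitrarily large, as they are under nearly noiseless conditioning.

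**Corollary 3 (Ghosts with a correct graph).** *Let $(S_1,L_1)$ be a model from Theorem 3 with $B=I$, in an orthonormal basis in which $S_1$ has no zero entry. Put $S_0=S_1\otimes I_k$ and $L_0=L_1\otimes\mathbf 1\mathbf 1^\top/k$. There are $c,\gamma_0>0$ such that each $\gamma\le\gamma_0$ admits $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$, $k\ge\gamma/(c\lambda)$, and $\|W\|_2\le c\lambda$, then (1) recovers the signed graph, and $\hat L$ has at least as many eigenvalues of each sign as stated in Theorem 3.*

Thus bounded degree, arbitrarily small coherence, and unlimited data do not prevent ghosts.

## VI. Conclusion

The condition number of $BS_0B$ determines whether the inertia of the signed estimator can be trusted for every low-rank component. The threshold is $3+2\sqrt2$, and no fixed convex penalty improves it. Beyond it, the signature remains controlled, while the rank can be inflated by a factor asymptotic to $\log^2\kappa/(2\pi^2)$. The exact values of $\kappa$ at which further ghosts appear remain open, as does the sharpness of the dependence on noise in (2).

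## Appendix A. Deterministic Tools and Proof of Theorem 1

Replace each precision-type matrix $X$ by $BXB$ and each covariance-type matrix $Y$ by $B^{-1}YB^{-1}$. This turns the profile problem into the one with $B=I$ and preserves inertia, $\kappa$, $\delta$, and $\nu$. We therefore take $B=I$ in Appendices A–C.

Write $L(S)=U\Gamma U^\top$, with $U$ orthonormal and $\Gamma$ diagonal and nonsingular. Put
$$J=\operatorname{sgn}\Gamma,\qquad K=(S-L(S))^{-1}-S^{-1},\qquad E=\hat\Sigma-S^{-1}-K_0 .$$
The necessary and sufficient optimality condition is
$$G\triangleq\hat\Sigma-(S-L(S))^{-1}=E+K_0-K,\qquad GU=\gamma UJ,\qquad\|G\|_2\le\gamma. \tag{5}$$
In particular, a direct sum of problems is solved by the direct sum of their solutions. Let
$$A=U^\top S^{-1}U,\qquad H=A^{-1},\qquad\Phi=U^\top(S-L(S))^{-1}U,\qquad J_1=J-U^\top EU/\gamma .$$
The spectrum of $H$ lies between the extreme eigenvalues of $S$, and $\|J_1-J\|_2\le\delta$.

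**Lemma 1 (Compressed equation).** *The matrix $K$ has the inertia of $L(S)$ and range $S^{-1}\operatorname{range}(U)$. The analogous statements hold for $K_0$. Moreover,*
$$\Phi^{-1}=H-\Gamma,\qquad A\Gamma A\preceq\Phi-A\preceq\Phi\Gamma\Phi,\qquad U^\top K_0U=\Phi-A+\gamma J_1. \tag{6}$$

*Proof.* With $X=S^{-1/2}L(S)S^{-1/2}\prec I$, we have $K=S^{-1/2}X(I-X)^{-1}S^{-1/2}$. This gives the inertia and the range.

Compressing $K=S^{-1}L(S)(S-L(S))^{-1}$ gives $\Phi-A=A\Gamma\Phi=\Phi\Gamma A$. Hence $\Phi^{-1}=H-\Gamma$, and
$$\Phi-A=A\Gamma A+A\Gamma\Phi\Gamma A=\Phi\Gamma\Phi-\Phi\Gamma A\Gamma\Phi .$$
The last identity in (6) is the compression of (5). ∎

**Lemma 2 (Stability).** *Let $L,L'$ be the profile solutions for $(S,\hat\Sigma)$ and $(S',\hat\Sigma')$ with the same $\gamma\le a$. If both inputs have spectrum in $[2a,b]$, then*
$$\|L-L'\|_F\le a^{-2}\sqrt{\operatorname{rank}(L-L')}\,\big(\|\hat\Sigma-\hat\Sigma'\|_2+4b^2\|S-S'\|_2\big).$$

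*Proof.* By (5), the fitted covariances $\Sigma,\Sigma'$ have spectrum in $[a,2b]$. With $D=L-L'$, we have $\Sigma-\Sigma'=\Sigma(S'-S+D)\Sigma'$. Monotonicity of the subdifferential gives $\langle G-G',D\rangle\ge0$. Therefore
$$a^2\|D\|_F^2\le\operatorname{tr}(\Sigma D\Sigma'D)\le\langle\hat\Sigma-\hat\Sigma'-\Sigma(S'-S)\Sigma',D\rangle .$$
Now use $\|D\|_*\le\sqrt{\operatorname{rank}D}\,\|D\|_F$. ∎

*Proof of Theorem 1.* (a) By (5), $K_0-K=G-E$ is positive definite on the positive eigenspace of $L(S)$. Thus $\hat\pi_+\le n_+(K_0-K)\le\pi_++\hat\pi_-$. In the same way, $\hat\pi_-\le\pi_-+\hat\pi_+$.

(b) We have $\|K_0-K\|_2<2\gamma$, so Weyl's inequality applies.

(c) If the spectrum of $H$ lies in $[h,\kappa h]$, then $(H-h)(\kappa h-H)\succeq0$. The arithmetic–geometric mean inequality then gives the Kantorovich inequality
$$y^\top Hy\ge\cos\alpha\,\|y\|_2\|Hy\|_2,\qquad\cos\alpha\triangleq\frac{2\sqrt\kappa}{1+\kappa}. \tag{7}$$
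The hypothesis reads $\delta\le\cos2\alpha$. Let $\mathcal E_\pm$ be the coordinate subspaces on which $J=\pm I$, and use the subscripts $\pm$ for the corresponding blocks.

Let $x=Hy$ with $0\ne y\in\mathcal E_+$. By (6), $x^\top(\Phi-A)x\ge y^\top\Gamma y>0$. By (7), $\|x_+\|_2\ge\cos\alpha\,\|x\|_2$, so $x^\top Jx\ge\cos2\alpha\,\|x\|_2^2$ and $x^\top J_1x\ge0$. Hence $U^\top K_0U$ is positive definite on $H\mathcal E_+$, and $\hat\pi_+\le\pi_+$.

Now let $x=\Phi^{-1}y$ with $0\neq y\in\mathcal E_-$. Then $x^\top(\Phi-A)x\le y^\top\Gamma y<0$, and
$$x_+=R^\top x_-,\qquad R=(H_{--}+|\Gamma|_{--})^{-1}H_{-+}.$$
For a unit vector $e\in\mathcal E_+$, write $Re=tf$ with $t\ge0$ and $f\in\mathcal E_-$ a unit vector. The definition of $R$ gives $t\,f^\top Hf\le f^\top He$. Since $e\perp f$, (7) gives $f^\top He\le\tan\alpha\;f^\top Hf$. Thus $\|R\|_2\le\tan\alpha$, so $x^\top Jx\le-\cos2\alpha\,\|x\|_2^2$ and $x^\top J_1x\le0$. Hence $U^\top K_0U$ is negative definite on $\Phi^{-1}\mathcal E_-$, and $\hat\pi_-\le\pi_-$. ∎

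For Remark 1, the constrained optimality condition still gives $GU=\gamma U$. Then (6) holds with $J=I$ and shows that $U^\top K_0U\succ0$.

## Appendix B. Proof of the Rank Bound

Constants in this appendix are absolute. For $0\le\phi\le\pi/2$, put
$$g_\phi(t)=-\log\left|\frac{e^{t+i\phi}-1}{e^{t+i\phi}+1}\right|=\operatorname{artanh}\frac{\cos\phi}{\cosh t}.$$
This function is even and nonincreasing in $|t|$, and $g_0(t)=\log\coth(|t|/2)$. We have
$$\int_{\mathbb R}g_\phi=\pi(\pi/2-\phi). \tag{8}$$
Indeed, the integral vanishes at $\phi=\pi/2$, and its derivative in $\phi$ is $-\int\sin\phi\,(\sinh^2t+\sin^2\phi)^{-1}\,d(\sinh t)=-\pi$.

**Lemma 3 (A separating rational function).** *Let $D=P(I+F)$, where $P\succ0$, $\|F\|_2\le\sin\psi$, and $0\le\psi\le\pi/6$. Let $w\ge1$, $0<h\le1$, and $\Lambda=\log(e/h)$. There is a rational function $\rho$ of degree at most $(w/2+2\Lambda)/h+3$, with no pole on the spectrum of $-D$, such that*
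$$\|\rho(-D)\|_2\max_{z\in[1,e^w]}\frac1{|\rho(z)|}\le\exp\Big(-\frac{\pi(\pi-\psi)}{2h}+w+C\Lambda\Big).$$

*Proof.* Let $b(\zeta)=\prod_j(\zeta-e^{jh})/(\zeta+e^{jh})$, over the integers $j$ with $jh\in[-\Lambda,w/2+\Lambda]$. Define
$$q(z)=b(\sqrt z)+1/b(\sqrt z),\qquad\rho(z)=q(z)\,z/(1-z)^2 .$$
Since $b(-\zeta)=1/b(\zeta)$, the function $q$ is rational in $z$. Thus $\rho$ has the stated degree and only positive poles.

*On the interval.* Let $t\in[0,w/2]$. On each side of $t$, the $k$th nearest node $jh$ is within $kh$ whenever $kh\le\Lambda$. Hence
$$-\log|b(e^t)|\ge\frac2h\int_h^\Lambda g_0\ge\frac{\pi^2}{2h}-C\Lambda .$$
Here we used (8), $g_0(t)\le\log(1+2/t)$, and $g_0(t)\le Ce^{-t}$ for $t\ge1$. Since $b(e^t)$ is real, $|q|\ge1/|b|$ there. So $1/|\rho|\le\exp(-\pi^2/(2h)+w+C\Lambda)$ on $[1,e^w]$.

*On a sector.* Put $\psi'=\psi+h/4<\pi/4$. If $|\arg z|\le\psi'$, the principal root $\sqrt{-z}$ has argument of modulus $\phi\in[(\pi-\psi')/2,\pi/2]$. Then
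$$0\le-\log|b(\sqrt{-z})|\le\frac1h\int g_\phi+g_\phi(0)\le\frac{\pi\psi}{2h}+C .$$
Thus $|\rho(-z)|\le Ce^{\pi\psi/(2h)}|z|/(1+|z|^2)$ in this sector.

If $|\arg z|\ge\psi'$ and $t>0$, then $|z-t|\ge\sin\psi'\max\{|z|,t\}$. The factorization $z-D=(z-P)\big(I-(z-P)^{-1}PF\big)$ therefore gives
$$\|(z-D)^{-1}\|_2\le\frac1{|z|(\sin\psi'-\sin\psi)}\le\frac C{h|z|}.$$
As $D$ is invertible, its spectrum lies inside the sector. Cauchy's formula on the two boundary rays gives $\|\rho(-D)\|_2\le Ch^{-1}e^{\pi\psi/(2h)}$. ∎

*Proof of Theorem 2.*

*Step 1: a Sylvester equation.* We have $\|J_1\|_2\le3/2$ and $\gamma\|H\|_2\le1/8$, so $A-\gamma J_1$ is invertible. By (6), it differs from $\Phi$ by rank at most $r$, and hence so do the inverses. Thus $(A-\gamma J_1)^{-1}-H+\Gamma$ has rank at most $r$. Multiplying by $A$ on both sides gives
$$\operatorname{rank}(A\Gamma A+\gamma J_2)\le r,\qquad J_2\triangleq(I-\gamma J_1H)^{-1}J_1 .$$
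The matrix $J_2$ is symmetric, and $\|J_2-J\|_2\le\delta+\frac{36}{13}\gamma\|S\|_2\le\delta'$.

Rescale $A$ and $\Gamma$ by positive scalars so that $A$ has spectrum in $[e^{-\ell/2},e^{\ell/2}]$ and $\operatorname{rank}(A\Gamma A+J_2)\le r$. Put $Y=A^{-1/2}J_2A^{-1/2}$ and $D=\Gamma J_2$. Then
$$Y^2A^{1/2}+A^{1/2}D=A^{-1/2}(A\Gamma A+J_2)A^{-1}J_2 \tag{9}$$
has rank at most $r$. Also, $D=|\Gamma|\big(I+J(J_2-J)\big)$ has the form required by Lemma 3, with $\psi=\arcsin\delta'$.

*Step 2: spectral windows.* The log-eigenvalues of $Y^2$ lie in $[-\ell-2,\ell+2]$. Put $w=\sqrt{2+\ell}$ and cover this interval by $O(w)$ windows $[x,x+w)$ with $x\in w\mathbb Z$.

Fix a window containing $m\ge1$ log-eigenvalues, and let $V$ hold the corresponding orthonormal eigenvectors of $Y$. Put $X=V^\top A^{1/2}$ and $Z=V^\top Y^2V$. By (9), $\operatorname{rank}(ZX+XD)\le r$.

For a unit vector $v\in\operatorname{range}(V)$, the identity $J_2A^{-1/2}=A^{1/2}Y$ gives
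$$\|A^{1/2}v\|_2\le e^{\ell/4}\min\{1,2e^{-x/2}\},\qquad\|A^{-1/2}v\|_2\le e^{\ell/4}\min\{1,2e^{(x+w)/2}\}.$$
Since $\|A^{1/2}v\|_2\|A^{-1/2}v\|_2\ge1$, the singular values of $X$ satisfy
$$\sigma_1(X)/\sigma_m(X)\le2e^{(\ell-|x|+w)/2}. \tag{10}$$

*Step 3: counting.* We use [11, Eq. (2.1)]: if $\operatorname{rank}(ZX-XZ')\le r$ and $P,Q$ are polynomials of degree at most $k$, then
$$\operatorname{rank}\big(P(Z)XQ(Z')-Q(Z)XP(Z')\big)\le rk .$$
This is an algebraic fact and requires no normality. Divide $Z$ and $D$ by $e^x$, and apply it to $Z'=-D$ and the function $\rho=P/Q$ of Lemma 3. It shows that $X-(1/\rho)(Z)\,X\,\rho(-D)$ has rank at most $r\deg\rho$.

Choose
$$\frac1h=\frac{(\ell-|x|)_++C_1w}{\pi(\pi-\psi)} .$$
Then $\Lambda\le1+\log(1+C_1)+2\log w$. For a large absolute $C_1$, we have $h\le1$, and Lemma 3 and (10) give $\|(1/\rho)(Z)X\rho(-D)\|_2<\sigma_m(X)$. The difference above then has full row rank, so
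$$m\le r\deg\rho\le r\left[\frac{w(\ell-|x|)_+}{2\pi(\pi-\psi)}+Cw^2\log(ew)\right].$$
Sum over the windows and use $\sum_{x\in w\mathbb Z}w(\ell-|x|)_+\le\ell^2+w\ell$. This proves (2). ∎

## Appendix C. Construction of the Examples

The subscript $22$ denotes the block obtained by deleting the first row and column.

**Lemma 4 (A criterion for ghosts).** *Let $L_0=\theta e_1e_1^\top\ne0$ and $W=0$. Let $J=\operatorname{diag}(1,J')$ be a diagonal sign matrix. Suppose that $\Gamma'\triangleq-(S_0JS_0)_{22}$ is nonsingular and $\operatorname{sgn}\Gamma'=J'$. Then $L(S_0)$ has the inertia of $\operatorname{sign}(\theta)J$ for all small $\gamma$.*

*Proof.* Put $\sigma=\operatorname{sign}\theta$, $\Omega=S_0-L_0$, and
$$L_\gamma=S_0-(\Sigma_0-\gamma\sigma J)^{-1}=L_0-\gamma\sigma\,\Omega J\Omega+O(\gamma^2).$$
The matrices $\Omega$ and $S_0$ differ only in their first diagonal entry, so $(\Omega J\Omega)_{22}=-\Gamma'$. The dominant eigenvector of $L_\gamma$ is $e_1+O(\gamma)$. Hence an orthogonal matrix $I+O(\gamma)$ reduces $L_\gamma$ to
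$$\operatorname{diag}\big(\theta+O(\gamma),\ \gamma\sigma\Gamma'+O(\gamma^2)\big).$$
It follows that $\operatorname{sgn}L_\gamma=\sigma J+O(\gamma)$, and that all eigenvalues of $L_\gamma$ have modulus at least a constant times $\gamma$.

By (5), $L_\gamma$ is the exact solution for the input $\Sigma_0+\gamma(\operatorname{sgn}L_\gamma-\sigma J)=\Sigma_0+O(\gamma^2)$. Lemma 2 gives $L(S_0)=L_\gamma+O(\gamma^2)$, and the claim follows. ∎

*Proof of Theorem 3(a).* Let $v_+,v_-$ be unit eigenvectors for the largest and smallest eigenvalues of $S_0$. In the invariant plane that they span, take the orthonormal basis $e_1\propto\sqrt\kappa\,v_+-v_-$ and $e_2\propto v_++\sqrt\kappa\,v_-$. In this basis,
$$(S_0)_{12}/(S_0)_{22}=(\kappa-1)/(2\sqrt\kappa)>1 .$$
Lemma 4 applies on the plane with $J'=-1$ and $u=e_1$. On the orthogonal complement the solution is zero. ∎

*Proof of Theorem 3(b).* By taking direct sums, it suffices to treat $r=1$ with either sign of $\theta$.

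*Construction.* Put $\ell=2\pi\sqrt m$ and $n=2m-1$. Let $x_1<\dots<x_n$ be the distinct numbers $\pm(\ell-2\pi\sqrt j)$, $1\le j\le m$. Define
$$t_i=e^{x_i},\qquad a_i=\prod_{j\ne i}\frac{t_i+t_j}{|t_i-t_j|},\qquad f_i=\sqrt{2t_ia_i},\qquad Q_{ij}=\frac{f_if_j}{t_i+t_j},$$
and let $T=\operatorname{diag}(t_i)$ and $\Pi=\operatorname{diag}((-1)^{n-i})$. Then
$$TQ+QT=ff^\top,\qquad Q\Pi f=f,\qquad Q\Pi Q=\Pi. \tag{11}$$
The first identity is immediate. For the others, use the partial fraction expansion
$$R(z)\triangleq\prod_j\frac{z-t_j}{z+t_j}=1-\sum_j\frac{\Pi_{jj}f_j^2}{z+t_j}.$$
The equations $R(t_i)=0$ give the second identity. Their pairwise differences give the off-diagonal part of the third, and $R'(t_i)=\Pi_{ii}/f_i^2$ gives its diagonal.

Put $A=QT^{-1/2}Q\succ0$ and $b=QT^{-1/2}f$. By (11), $Q\Pi TQ=ff^\top-\Pi T$, and therefore
$$A\,\Pi T\,A=bb^\top-\Pi. \tag{12}$$
For $\beta\ge1$ chosen below, define
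$$S_0=\begin{pmatrix}\beta+b^\top A^{-1}b&b^\top A^{-1}\\A^{-1}b&A^{-1}\end{pmatrix}\succ0,\qquad J=\operatorname{diag}(1,-\Pi).$$
By (12), $-(S_0JS_0)_{22}=-\Pi T$, whose sign is $-\Pi$. Lemma 4 applies, and $\operatorname{In}(\pm J)=(m,m)$.

*Condition number.* Fix $i$, and put $y=\ell-|x_i|$ and $s=\log(n+1)$. Since $2\pi(\sqrt j-\sqrt{j-1})\ge\pi/\sqrt j$, consecutive nodes within distance $s$ of $x_i$ are at least $h=2\pi^2/(y+s)$ apart. By (8),
$$\log a_i=\sum_{j\ne i}g_0(x_i-x_j)\le\frac{\pi^2}{2h}+n\,g_0(s)\le\frac{y+s}4+2 .$$
Thus $a_i\le\omega e^{(\ell-|x_i|)/4}$ with $\omega=e^2(n+1)^{1/4}$.

Set $\beta=4n^2\omega^2e^{\ell/2}$. We have $Q_{ij}^2\le4a_ia_je^{-|x_i-x_j|}$ and, by (11), $A^{-1}=\Pi QT^{1/2}Q\Pi$. Hence
$$\operatorname{tr}A^{\pm1}=\sum_{i,j}Q_{ij}^2e^{\mp x_j/2}\le\beta,\qquad b^\top A^{-1}b=2\sum_ia_ie^{x_i/2}\le\beta .$$
These bounds imply $\|b\|_2^2\le\beta^2$. Consequently $\operatorname{tr}S_0\le3\beta$ and $\operatorname{tr}S_0^{-1}=\operatorname{tr}A+(1+\|b\|_2^2)/\beta\le3\beta$. So $\kappa(S_0)\le9\beta^2\le Cm^5e^{2\pi\sqrt m}$. ∎

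*Proof of Corollary 1.* The first claim is Theorem 1(b)–(c) with $\delta=0$. The second follows from a direct sum of $r$ copies of Theorem 3(a). For the third, let $\gamma\downarrow0$ in Theorem 2, and apply Theorem 3(b) with the largest $m$ such that $Cm^5e^{2\pi\sqrt m}\le\kappa$. ∎

## Appendix D. Proof of the Limit on Convex Penalties

*Proof of Theorem 4.* Put $a=(\kappa-1)/(\kappa+1)>1/\sqrt2$. We distinguish whether
$$\varphi(\sigma uu^\top+s\,ww^\top)\ge\varphi(\sigma uu^\top) \tag{13}$$
holds for all $\sigma=\pm1$, $s\in\mathbb R$, and unit vectors $u,w$ with $u^\top w=a$.

*Case 1: (13) always holds.* For small $s>0$, the matrix $X=uu^\top-s\,ww^\top$ satisfies
$$\varrho\triangleq\|X\|_*=\big(1-2s(2a^2-1)+s^2\big)^{1/2}<1 .$$
Let $\bar\varphi(Y)$ be the average of $\varphi(\pm OYO^\top)$ over both signs and Haar orthogonal $O$. The matrix $X$ is a convex combination of $0$, with weight $1-\varrho$, and of matrices $\pm vv^\top$ with $\|v\|_2=1$. So (13) and convexity give
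$$\bar\varphi(uu^\top)\le\bar\varphi(X)\le(1-\varrho)\varphi(0)+\varrho\,\bar\varphi(uu^\top),$$
whence $\bar\varphi(uu^\top)\le\varphi(0)$.

Take $Z\in\partial\varphi(0)$. The nonnegative continuous function $\varphi-\varphi(0)-\langle Z,\cdot\rangle$ has nonpositive average over the matrices $\pm vv^\top$. It therefore vanishes on them and, by convexity, on the unit nuclear ball. Comparing $\varphi(\pm X)$ with $\varphi(\pm uu^\top)$ through (13) now gives $w^\top Zw=0$ for every unit $w$. Hence $\varphi$ is constant on the ball.

Take $S_0=2I$ and $L_0=\frac12e_1e_1^\top$. Any solution of (3) sufficiently near $L_0$ equals $S_0-\hat\Sigma^{-1}$. For $N\ge p$, this matrix has rank one with probability zero.

*Case 2: (13) fails at some $(\sigma,s,u,w)$.* Put $L_0=\sigma uu^\top$. Let $S_0$ have eigenvalue $2\kappa$ on $u+w$ and eigenvalue $2$ on its orthogonal complement. Then $S_0-L_0\succ0$ and
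$$4w^\top S_0^{-1}u=(1+a)/\kappa-(1-a)=0,$$
so $K_0w=0$. The constants below depend on $\varphi$ and the model, but not on $\gamma$, $N$, or small $\varepsilon$.

Let $\hat L$ be a rank-one solution with $\Delta\triangleq\|\hat L-L_0\|_2\le\varepsilon$, and put $K=(S_0-\hat L)^{-1}-S_0^{-1}$. Optimality gives $G=W+K_0-K\in\gamma\,\partial\varphi(\hat L)$. Subgradients of $\varphi$ are locally bounded, so
$$\Delta\le C\|K-K_0\|_2\le C(\gamma+\|W\|_2). \tag{14}$$
Let $\hat w$ be the projection of $w$ onto the orthogonal complement of $S_0^{-1}\operatorname{range}(\hat L)$. Then $K\hat w=0$ and $\|\hat w-w\|_2\le C\Delta$. By continuity, there is $\eta>0$ such that $\varphi(\hat L+s\hat w\hat w^\top)\le\varphi(\hat L)-\eta$ for all small $\varepsilon$. The subgradient inequality gives $s\,\hat w^\top G\hat w\le-\eta\gamma$. Together with $K_0w=0$ and (14), this yields
$$s\,w^\top Ww\le-\eta\gamma+C(\Delta\|W\|_2+\Delta^2)\le-\eta\gamma+C'(\varepsilon+\|W\|_2)\gamma+C'\|W\|_2^2 .$$

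Fix $\varepsilon<\eta/(2C')$. On $\{\|W\|_2\le\varepsilon\}$, the event in the theorem implies $s\,w^\top Ww\le C'\|W\|_2^2$. Now $s\neq0$, the variable $\sqrt N\,w^\top Ww$ has a nondegenerate centered normal limit, and $\sqrt N\|W\|_2^2\to0$ in probability. So the probability of the last inequality tends to $1/2$. ∎

## Appendix E. Proofs for the Joint Program

Here $\lesssim$ hides constants that depend only on $M$, and $c$ is small in terms of $M$. Conditions (C1)–(C2) imply $\|W\|_2\le c\gamma$.

Let $S=S_0+\Delta$ with $\Delta\in\mathcal R$ and $\|\Delta\|_\infty\le2M\lambda$, so that $\|\Delta\|_{\infty\to\infty}\lesssim(d+1)\lambda$. By Neumann series, $S\succ0$ satisfies Assumption 2 on the same circle, with norm bounds $2M$. The matrix $D\triangleq S_0^{-1}-S^{-1}$ equals $\mathcal I(\Delta)-S_0^{-1}\Delta S_0^{-1}\Delta S^{-1}$, so
$$\|D\|_{\infty\to\infty}\lesssim(d+1)\lambda\le c\gamma,\qquad\|D-\mathcal I(\Delta)\|_\infty\lesssim(d+1)\lambda^2 . \tag{15}$$
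Define $K$, $E$, and $G$ as in Appendix A. Then $E=W+D$ and $G=W+D+\Xi$, where $\Xi\triangleq K_0-K$.

**Lemma 5 (The low-rank error is delocalized).** *With $\vartheta_1=\vartheta+\|W\|_2/\gamma$, we have $\|\Xi\|_{2\to\infty}\lesssim\gamma\vartheta_1$ and $\|\Xi\|_\infty\lesssim\gamma\vartheta_1^2$.*

*Proof.* The congruence by $B$ changes all norms involved, and the coherence of a subspace, by factors depending only on $M$. So we may take $B=I$ and use the notation of Appendix A. By (5) and (15), $\|E\|_2+\|\Xi\|_2\lesssim\gamma$. Let $P$ be the orthogonal projector onto $\operatorname{range}(K_0)=S_0^{-1}\operatorname{range}(L_0)$. Then $\|P\|_{2\to\infty}\lesssim\vartheta$.

*A resolvent bound.* The matrix $T=|\Gamma|\Phi/\gamma$ has positive eigenvalues. For $z\in\mathcal C$ and $\zeta=\gamma z$,
$$T(z+T)^{-1}=|\Gamma|(\zeta\Phi^{-1}+|\Gamma|)^{-1}.$$
Suppose $(\zeta\Phi^{-1}+|\Gamma|)x=y$. Since $\Phi^{-1}+|\Gamma|\succeq H\succeq I/M$, the real part of $x^*y$ is at least $\gamma\|x\|_2^2/M^2$. Thus $\|x\|_2\lesssim\|y\|_2/\gamma$. By (6), $(I-\zeta J)|\Gamma|x=y-\zeta Hx$, and $|\zeta|\le\gamma M\le1/2$. Hence $\||\Gamma|x\|_2\lesssim\|y\|_2$. So $T(z+T)^{-1}$ is bounded on $\mathcal C$, and so is $(z+T)^{-1}=z^{-1}\big(I-T(z+T)^{-1}\big)$.

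*Rows of $U$.* Put $X=UJ$. Since $KU=S^{-1}U\Gamma\Phi$, equation (5) gives
$$R\triangleq SX+XT=S(K_0+E)U/\gamma .$$
Integrating $(z-S)^{-1}R(z+T)^{-1}=(z-S)^{-1}X-X(z+T)^{-1}$ gives
$$X=\frac1{2\pi i}\oint_{\mathcal C}(z-S)^{-1}R\,(z+T)^{-1}\,dz .$$
The first expression for $R$ shows that $\|R(z+T)^{-1}\|_2\lesssim1$. The second then shows that $K_0U(z+T)^{-1}/\gamma$ is bounded. This matrix is fixed by $P$, so its rows have norm $\lesssim\vartheta$. Also,
$$\|EU\|_{2\to\infty}\le\|W\|_2+\|D\|_{\infty\to\infty}\|U\|_{2\to\infty}.$$
The integral therefore gives $\|U\|_{2\to\infty}\lesssim\vartheta_1+c\|U\|_{2\to\infty}$, and so $\|U\|_{2\to\infty}\lesssim\vartheta_1$.

*Entries of $\Xi$.* By Lemma 1, $K=KUHU^\top S^{-1}$. Since $(I-P)\Xi=-(I-P)K$,
$$\Xi=P\Xi+(I-P)(\Xi U)H(S^{-1}U)^\top .$$
The rows of $\Xi U=\gamma UJ-EU$ and of $P\Xi$ have norm $\lesssim\gamma\vartheta_1$. This proves the first bound. For the second, use $\|P\Xi\|_\infty\le\|P\|_{2\to\infty}\|\Xi\|_{2\to\infty}$ and $\|S^{-1}U\|_{2\to\infty}\lesssim\vartheta_1$. ∎

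*Proof of Theorem 5.*

*Existence.* Write $G=\mathcal I(\Delta)+e(\Delta)$. The function $e$ is continuous. By (C1), (C2), (15), and Lemma 5, $\|e(\Delta)\|_\infty\lesssim c\lambda$. Choose $c$ so that this is at most $\lambda/(4M)$.

Let $Z$ be the off-diagonal sign pattern of $S_0$. By Assumption 1, the map
$$\Delta\mapsto-(P_{\mathcal R}\mathcal I|_{\mathcal R})^{-1}\big(\lambda Z+P_{\mathcal R}e(\Delta)\big)$$
sends $\{\Delta\in\mathcal R:\|\Delta\|_\infty\le2M\lambda\}$ into itself. Brouwer's theorem gives a fixed point. There $P_{\mathcal R}G=-\lambda Z$, and
$$\|P_{\mathcal R^\perp}G\|_\infty\le\Big(1-\frac1M\Big)\Big(\lambda+\frac\lambda{4M}\Big)+\frac\lambda{4M}<\lambda. \tag{16}$$
By (C3), $\hat S=S_0+\Delta$ has sign pattern $Z$. Hence $(\hat S,L(\hat S))$ satisfies the optimality conditions of (1). The bounds (4) follow from (15) and Weyl's inequality.

*Uniqueness.* By strict convexity, every solution $(S',L')$ has the same difference $S'-L'$, and hence the same $G$. By (16), $\Theta\triangleq S'-\hat S=L'-\hat L$ lies in $\mathcal R$.

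Let $U_*$ hold orthonormal eigenvectors of $B^{-1}GB^{-1}$ for the eigenvalues $\pm\gamma$. Their span contains the ranges of $BL'B$ and $B\hat LB$. The eigenvector equation, (15), and Lemma 5 give $\|U_*\|_{2\to\infty}\lesssim\vartheta_1+c\|U_*\|_{2\to\infty}$, so $\|U_*\|_{2\to\infty}\lesssim\vartheta_1$. Therefore
$$\|\Theta\|_\infty\lesssim\vartheta_1^2\|\Theta\|_2\le(d+1)\vartheta_1^2\|\Theta\|_\infty\le4c^2\|\Theta\|_\infty ,$$
which forces $\Theta=0$. ∎

*Proof of Corollary 2.* By (4), $\delta(\hat S)+4\gamma\|B\hat SB\|_2\lesssim c$ and $\kappa(\hat S)-\kappa(S_0)\lesssim c$. Theorems 1 and 2 give (i) and (ii).

For (iii), the new congruence has $\kappa=1$. It changes $\delta$ and $\nu$ by factors depending only on $M$, because multiplication by an invertible matrix changes each singular value by at most its norm or that of its inverse. Apply Theorem 1(b)–(c). ∎

*Proof of Corollary 3.* Since $S_1$ is not scalar, it has no zero entry in a generic orthonormal basis, and the profile problem is orthogonally equivariant. The graph of $S_0$ consists of $k$ disjoint cliques, so $\mathcal I$ maps $\mathcal R$ onto itself. Hence Assumptions 1–2 hold with $M$ independent of $k$. Also $\vartheta^2\le1/k$, so (C1)–(C3) hold for small $\gamma_0$ and $\lambda_0$. Theorem 5 gives the graph, and Corollary 2(i) bounds $\operatorname{rank}\hat L$ independently of $k$.

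Let $\hat L_1$ be the noiseless profile solution of the base model. By (5), the noiseless profile solution at $S_0$ is $\hat L_1\otimes\mathbf 1\mathbf 1^\top/k$. Lemma 2 places $\hat L$ within $C\lambda$ of this matrix, with $C$ independent of $k$. Choose $C\lambda_0$ below the smallest nonzero eigenvalue modulus of $\hat L_1$, and apply Weyl's inequality. ∎
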